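\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ltar}{L_{\mathrm{tar}}}
\newcommand{\Lsep}{L_{\mathrm{sep}}}

\title{A short proof of identifiability of exact $\eps$-machines\\ from finite summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wieczy\'nski's identifiability theorem for exact finite-state generator $\eps$-machines. The theorem concerns two machines with target synchronization radii $a$ and $b$ and predictive separation radii at most $d$. It states that they are isomorphic if they share the block law of length $a+b+d+1$, or either of two conditional tables of that total horizon. The original proof builds longer words that synchronize both machines and recovers the transitions separately for each table. We observe that the short synchronizing words of one machine already synchronize the other. The theorem then follows from one elementary implication, applied twice. The argument needs only a smaller table contained in both of the original ones, so it also lowers the block horizon to $\max\{1,a+b+d\}$. A pair of two-state machines attains this horizon.
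\end{abstract}

\section{Introduction}\label{sec:introduction}

An $\eps$-machine describes a stationary process by states that carry distinct predictions and are updated deterministically by the emitted symbols. The machine is exact if some finite observation reveals its state. Wieczy\'nski \cite{Wieczynski_2026a} showed that exact machines can be told apart by observations whose length depends only on how quickly their states can be revealed and distinguished. We ask how little is needed to prove this.

\paragraph{Hidden Markov models and computational mechanics.}
The identifiability problem for functions of finite Markov chains goes back to Blackwell and Koopmans \cite{Blackwell_Koopmans_1957}. For presentations with $r$ and $s$ states, words of length $r+s-1$ decide equality of the process laws \cite{Paz_1971}. Crutchfield and Young introduced $\eps$-machines \cite{Crutchfield_Young_1989}. Travers and Crutchfield studied exact synchronization \cite{Travers_Crutchfield_2011} and proved that the full law determines a finite generator \cite{Travers_Crutchfield_2025}. None of these results is used below.

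\paragraph{The structural horizon.}
Let two exact generators have target synchronization radii $a$ and $b$, and let $d$ be the larger predictive separation radius. The main theorem of \cite{Wieczynski_2026a}, Theorem~5.2 there, states that the generators are isomorphic if their conditional tables agree at a past horizon $L\ge1$ and a future horizon $R\ge1$ satisfying one of
\begin{align}
  L&\ge a+b+1, & R&\ge\max\{1,d\},\tag{A}\label{eq:A}\\
  L&\ge a+b,   & R&\ge d+1.\tag{B}\label{eq:B}
\end{align}
The block horizon $a+b+d+1$ follows \cite[Corollary~5.3]{Wieczynski_2026a}. A sequel proves a stable version with the same horizon \cite{Wieczynski_2026b}.

The original proof starts from a simultaneous synchronization lemma. Given a word $u$ that synchronizes the first machine, the lemma chooses one prefix $z$ such that $zu$ synchronizes both. It is applied in each direction to match the states. The word $zu$ can be as long as $a+b$, and checking its successors costs a further symbol. That symbol is placed in the past under \eqref{eq:A} and in the future under \eqref{eq:B}, and each placement has its own argument.

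\paragraph{Automata and synchronizing words.}
Comparing automata on words that reach states, followed by one symbol and a distinguishing word, is Chow's W-method \cite{Chow_1978}. Recognizing a synchronizing word by the irrelevance of what precedes it is also an established idea. For follower-separated synchronizing deterministic presentations of sofic shifts, Cai and Frongillo prove such a criterion by prepending a synchronizing word for each possible starting state \cite[Lemma~2.2]{Cai_Frongillo_2022}. They attribute the criterion to Jonoska \cite{Jonoska_1996}. Probabilistic relatives are the memory words of Morvai and Weiss \cite{Morvai_Weiss_2007} and the search for synchronizing strings in the CRISSiS algorithm \cite{Chattopadhyay_2011}.

\paragraph{Current contribution and relation to prior work.}
We prove the theorem under the single condition
\[
  L\ge a+b,\qquad R\ge d,
\]
which follows from either \eqref{eq:A} or \eqref{eq:B}. The point is that $u$ never has to be replaced by a longer word. Every state in which the second machine can end after $u$ must make the same predictions through length $d$, so there is only one such state. Successors can then be checked directly after $u$, well inside the table. This removes the preliminary lemma, its second application with the machines exchanged, the two separate transition arguments, and the extra symbol.

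The concatenation $zu$ comes from \cite[Lemma~5.1]{Wieczynski_2026a}, and letting $z$ run over all starting states is the device of \cite[Lemma~2.2]{Cai_Frongillo_2022}. To our knowledge, the transfer of $u$ itself between two machines that share a finite table is new, as is the resulting horizon. The only outside fact we use is that a finite irreducible Markov chain has a unique stationary distribution, which is strictly positive \cite{Norris_1997}.

Sections~\ref{sec:setting} and~\ref{sec:synchronization} recall the definitions. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:example} gives an example attaining the bound.

\section{Generators and observable summaries}\label{sec:setting}

We work in the setting of \cite{Wieczynski_2026a}, over a finite alphabet $\X$.

\begin{definition}[Finite-state generator $\eps$-machine]\label{def:generator}
A generator $G$ consists of a nonempty finite state set $\Sset$, an emission law $e_\sigma$ on $\X$ for each $\sigma\in\Sset$, and a successor $\sigma x\in\Sset$ for each pair with $e_\sigma(x)>0$. From $\sigma$, the machine emits $x$ with probability $e_\sigma(x)$ and moves to $\sigma x$. Let $p_\sigma(w)$ be the probability that its output from $\sigma$ begins with the word $w$. We require the transition graph to be strongly connected and the \emph{morphs} $p_\sigma$ to be pairwise distinct.
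\end{definition}

A state $\sigma$ \emph{admits} $w$ if $p_\sigma(w)>0$, and then $\sigma w$ denotes the state reached. The machine is started from the stationary distribution $\pi$ of its state chain. Its output is a stationary process $P$ with word probabilities $P(w)=\sum_\sigma\pi_\sigma p_\sigma(w)$.

An \emph{isomorphism} of generators is a bijection $f$ of their states that preserves emission laws and satisfies $f(\sigma x)=f(\sigma)x$ whenever $\sigma$ admits $x$. It also preserves $\pi$, since the stationary distribution is unique.

\begin{definition}[Block laws and conditional tables]\label{def:summaries}
The \emph{block law} $P_n$ lists $P(w)$ for $w\in\X^n$. For $L,R\ge1$, the \emph{conditional table} $C_{L,R}(P)$ has a row labeled $w$ for each word with $1\le|w|\le L$ and $P(w)>0$. This row lists $P(v\mid w)=P(wv)/P(w)$ for $|v|\le R$. Two tables are equal if they have the same row labels and the same entries.
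\end{definition}

\section{Synchronization and predictive separation}\label{sec:synchronization}

For $U\subseteq\Sset$, write $Uw=\{\sigma w:\sigma\in U\text{ admits }w\}$. Then $\Sset zu=(\Sset z)u\subseteq\Sset u$ for all words $z$ and $u$. Since $\pi$ is strictly positive, the event that the machine emits $w$ and ends in $\sigma$ has positive probability exactly when $\sigma\in\Sset w$. In particular,
\begin{equation}\label{eq:support}
  P(w)>0\quad\Longleftrightarrow\quad\Sset w\ne\emptyset.
\end{equation}
A word $w$ of positive probability \emph{synchronizes to} $\sigma$ if the state after $w$ is $\sigma$ with conditional probability one, that is, if $\Sset w=\{\sigma\}$. By the Markov property,
\begin{equation}\label{eq:row}
  \Sset w=\{\sigma\}\quad\Longrightarrow\quad P(v\mid w)=p_\sigma(v)\ \text{ for all }v.
\end{equation}
A generator with a synchronizing word is \emph{exact}.

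\begin{definition}[Structural radii]\label{def:radii}
The \emph{target synchronization radius} $\Ltar(G)$ is the least $k\ge0$ such that, for every state, some word of length at most $k$ synchronizes to it. The \emph{predictive separation radius} $\Lsep(G)$ is the least $k\ge0$ such that the morphs remain pairwise distinct when restricted to words of length at most $k$.
\end{definition}

For an exact generator both radii are finite, the first by strong connectivity and the second by finiteness of $\Sset$. Both are zero if there is one state, and both are positive otherwise.

\section{The structural synchronization horizon}\label{sec:main}

Let $G_P$ and $G_Q$ be exact generators over $\X$, with processes $P$ and $Q$, state sets $\Sset_P$ and $\Sset_Q$, and morphs $p_\sigma$ and $q_\tau$. Put
\[
  a=\Ltar(G_P),\qquad b=\Ltar(G_Q),\qquad d=\max\{\Lsep(G_P),\Lsep(G_Q)\}.
\]

\begin{theorem}[Identification from a conditional table]\label{thm:main}
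Let $L,R\ge1$ satisfy $L\ge a+b$ and $R\ge d$. If $C_{L,R}(P)=C_{L,R}(Q)$, then $G_P\cong G_Q$.
\end{theorem}

\begin{proof}
If both generators have one state, any row displays their common emission law. Otherwise assume by symmetry that $G_Q$ has at least two states, so that its synchronizing words are nonempty and $b\ge1$.

Call $\sigma\in\Sset_P$ and $\tau\in\Sset_Q$ \emph{partners}, written $\sigma\sim\tau$, if $p_\sigma(v)=q_\tau(v)$ for all $|v|\le R$. Partners have the same emission law because $R\ge1$, and no state has two partners because $R\ge d$. For $1\le|w|\le L$,
\begin{equation}\label{eq:key}
  \Sset_Pw\subseteq\{\sigma\}\ \text{ and }\ \Sset_Qw=\{\tau\}
  \quad\Longrightarrow\quad\sigma\sim\tau.
\end{equation}
Indeed, by \eqref{eq:support} such a word labels a row of the common table, so $\Sset_Pw=\{\sigma\}$. By \eqref{eq:row}, that row lists both $p_\sigma$ and $q_\tau$.

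\emph{States.}
Fix $\sigma\in\Sset_P$ and a word $u$ with $|u|\le a$ and $\Sset_Pu=\{\sigma\}$. Since $u$ is empty or a row label, $\Sset_Qu\ne\emptyset$. Let $\tau u$ be any element of $\Sset_Qu$, and choose $z$ with $1\le|z|\le b$ and $\Sset_Qz=\{\tau\}$. Then $\Sset_Pzu\subseteq\{\sigma\}$ and $\Sset_Qzu=\{\tau u\}$, so \eqref{eq:key} gives $\sigma\sim\tau u$. Hence $\sigma$ has a partner $f(\sigma)$, and its uniqueness forces
\[
  \Sset_Qu=\{f(\sigma)\}.
\]

\emph{Transitions.}
If $\sigma$ admits the symbol $x$, so does $f(\sigma)$. Then $\Sset_Pux=\{\sigma x\}$ and $\Sset_Qux=\{f(\sigma)x\}$, with $|ux|\le a+1\le L$. By \eqref{eq:key},
\[
  f(\sigma x)=f(\sigma)x.
\]
The image of $f$ is therefore closed under transitions, and by strong connectivity it is all of $\Sset_Q$. Since no state has two partners, $f$ is injective. Thus $f$ is an isomorphism.
\end{proof}

\begin{corollary}[Identification from a block law]\label{cor:block}
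If $P_n=Q_n$ for some $n\ge\max\{1,a+b+d\}$, then $G_P\cong G_Q$.
\end{corollary}

\begin{proof}
Marginalization gives $P(w)=Q(w)$ for $|w|\le n$. If both generators have one state, the words of length one give their emission laws. Otherwise $a+b\ge1$ and $d\ge1$. The tables $C_{a+b,d}$ then agree by Definition~\ref{def:summaries}, and Theorem~\ref{thm:main} applies.
\end{proof}

These two statements contain Theorem~5.2 and Corollary~5.3 of \cite{Wieczynski_2026a}. They also give the uniform form in Corollary~5.4 there. On the class of exact generators with $\Ltar\le A$ and $\Lsep\le D$, every pair has $a+b\le2A$ and $d\le D$. Hence any table with $L\ge2A$ and $R\ge D$ identifies the generator within the class, and so does any block law of length at least $\max\{1,2A+D\}$.

\begin{remark}[Recognizing synchronizing rows]\label{rem:test}
The step on states can be read as a test inside one table. Let $G_P$ belong to the class above, with $A,D\ge1$, and let $u$ be a row label with $|u|\le A$. Then $u$ synchronizes if and only if all rows of $C_{2A,D}(P)$ with labels $zu$, $|z|\le A$, coincide. If $u$ synchronizes to $\sigma$, each of these rows lists $p_\sigma$. Conversely, taking $z$ to synchronize to $\tau$ shows that the truncated morph of every $\tau u\in\Sset_Pu$ occurs among them, and distinct states give distinct rows.
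\end{remark}

\section{Two-state reset machines}\label{sec:example}

The next example plays no part in the proof. It shows that no further symbol can be removed from the general formula.

\begin{example}[A pair attaining the horizon]\label{ex:sharp}
Take the alphabet $\{0,1,\star\}$ and the states $\{0,1\}$, with
\[
  e_i(i)=\tfrac12,\qquad e_i(1-i)=e_i(\star)=\tfrac14.
\]
In both machines, a symbol $j\in\{0,1\}$ sends each state to $j$. The symbol $\star$ fixes the states in $G_P$ and exchanges them in $G_Q$. Thus $a=b=d=1$. Both state chains are symmetric, so both stationary distributions are uniform. For $j\in\{0,1\}$ and every symbol $y$,
\[
  P(jy)=Q(jy)=\tfrac38\,e_j(y),\qquad
  P({\star}y)=Q({\star}y)=\tfrac18\bigl(e_0(y)+e_1(y)\bigr).
\]
The block laws therefore agree at length $a+b+d-1=2$. The machines are not isomorphic, because $P(0{\star}0)=3/64$ and $Q(0{\star}0)=3/128$.
\end{example}

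\section{Discussion and future research}\label{sec:discussion}

The proof applies \eqref{eq:key} to two kinds of words. The words $zu$ show that $u$ synchronizes the second machine, and the words $ux$ check the transitions. The original proof extends $u$ on both sides at once, to $zux$. Making the two extensions one at a time both shortens the argument and saves a symbol.

\paragraph{Optimal horizons.}
The binary context machines of order $m$ in \cite[Section~6]{Wieczynski_2026a} have $\Ltar=m$ and $\Lsep=1$. For them Corollary~\ref{cor:block} gives $2m+1$, the horizon obtained there from a Hankel basis specific to that family. Example~\ref{ex:sharp} establishes optimality only at $a=b=d=1$. We do not determine the best horizon for every triple of radii.

\paragraph{Stability.}
Our argument uses exact equality of rows. It is natural to ask whether a version of \eqref{eq:key} with error terms gives the stable graph recovery of \cite{Wieczynski_2026b} from blocks of length $2A+D$ in place of $2A+D+1$.

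\end{document}
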